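# Lower Subdifferentiability of Quasiconvex Sobolev Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconvex Lipschitz function has a bounded selection of Plastria lower subgradients. We ask what remains of this fact when the gradient is only integrable to some power. Consider the continuous quasiconvex functions in $W^{1,p}_{\rm loc}(\mathbb R^n)$, $n\ge 2$, with bounded sublevel sets. We show that all of them are lower subdifferentiable on a dense set if and only if $p\ge n$, and we find the exact Orlicz condition behind this threshold. For $p\ge n$, lower subgradients exist at almost every point where the gradient does not vanish. For $n<p<\infty$, the smallest one is locally in weak $L^{(p-n)/n}$ for the measure $|\nabla f|\,dx$, and this exponent is optimal. On the other hand, no finite $p$ ensures that lower subgradients exist Lebesgue almost everywhere. The proofs rest on an inequality comparing the smallest lower subgradient with the global slope.

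**Mathematics Subject Classifications (2020):** Primary: 26B25; Secondary: 49J52, 46E35, 52A20.

**Key words:** quasiconvex function, lower subdifferential, Sobolev space, global slope, selection.

## 1. Introduction

The lower subdifferential of Plastria [15] attaches to a function $f:\mathbb R^n\to\mathbb R$ and a point $x$ the set $\partial^<f(x)$ of vectors $x^*$ such that

$$f(y)\ge\min\{f(x),\ f(x)+x^*\cdot(y-x)\}\tag{1}$$

for all $y\in\mathbb R^n$. Its basic existence theorem concerns Lipschitz functions: $\partial^<f$ has a bounded selection exactly when $f$ is quasiconvex and Lipschitz [15, 13]. Martinez-Legaz [12, Corollary 4.20] showed that a locally Lipschitz quasiconvex function with compact sublevel sets is everywhere lower subdifferentiable. Bachir, Daniilidis and Penot [4, Section 4] extended the latter result to Banach spaces, for functions that are Lipschitz on their sublevel sets. They also proved that a lower semicontinuous function is quasiconvex and Lipschitz as soon as $\partial^<f$ has a dense domain and a bounded selection on it.

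These results belong to the endpoint $p=\infty$ of the Sobolev scale. Here we ask what happens for finite $p$. *If $f$ is quasiconvex and $\nabla f\in L^p$, is the domain of $\partial^<f$ dense, and does $\partial^<f$ have an integrable selection?*

To state the answer we use the two quantities

$$m_f(x)=\inf\{|x^*|:x^*\in\partial^<f(x)\},\qquad G_f(x)=\sup_{y\ne x}\frac{(f(x)-f(y))^+}{|x-y|},$$

where $\inf\emptyset=+\infty$. The second is the global slope (see [3], e.g.). Clearly $G_f\le m_f$. The global slope is controlled by maximal functions of $\nabla f$, as in the pointwise theory of Sobolev spaces [10]. The difficulty is that $m_f$ may be much larger. It divides $f(x)-f(y)$ by the distance from $y$ to a supporting hyperplane at $x$, instead of the distance from $y$ to $x$. A small region where $f$ is steep can therefore destroy the lower subgradients at all the distant points whose supporting hyperplanes pass through it.

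After some preliminaries in Section 2, we prove in Section 3 that a reverse inequality nevertheless holds in distribution. If $f\in W^{1,1}_{\rm loc}(\mathbb R^n)$ is continuous and quasiconvex, $n\ge2$, and $B$ is a ball of radius $R$, then for $\lambda>0$ and $0<\gamma<1$,

$$\int_{B\cap\{m_f>\lambda\}}|\nabla f|\,dx\le C(n,\gamma)\,\lambda R^{n-1}\,\mathcal L^n(\{G_f>\gamma\lambda\})^{1/n}.$$

In Section 4 we deduce that, if moreover $\nabla f\in L^p(\mathbb R^n)$ with $n<p<\infty$, then $m_f$ is locally in weak $L^{(p-n)/n}$ for the measure $|\nabla f|\,dx$. Examples show that the exponent cannot be increased and that the weight $|\nabla f|$ cannot be removed.

Section 5 deals with density for continuous quasiconvex functions in $W^{1,1}_{\rm loc}$ with bounded sublevel sets. For a nonnegative convex function $\Phi$ with $\Phi(0)=0$, local integrability of $\Phi(|\nabla f|)$ forces the domain of $\partial^<f$ to be dense if and only if $\int_1^\infty\Phi(\tau)\tau^{-n-1}d\tau=\infty$. In particular the critical Sobolev exponent is $p=n$, and it belongs to the favourable range.

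Let us mention some related work outside the Lipschitz setting. Quasiconvex functions are differentiable almost everywhere [5], but this local information does not give (1). Hölder functions are treated in [13] by modifying the notion of lower subgradient, whereas we keep Plastria's definition. The recent integration theorem of De Pascale and Pegon [6] concerns normal cones, which retain the direction of a lower subgradient and discard its length. We know of no earlier result relating the existence or the size of lower subgradients to a finite Sobolev exponent.

In what follows $n\ge2$, and $\mathcal Q$ is the class of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R$ belonging to $W^{1,1}_{\rm loc}(\mathbb R^n)$. We write $S_t=\{f\le t\}$, and call $f$ *inf-compact* if all these sets are compact. The domain of $\partial^<f$ is $\operatorname{dom}(\partial^<f)=\{m_f<\infty\}$. Balls $B_r(x)$ are closed, $\mathcal L^n$ and $\mathcal H^{n-1}$ denote the Lebesgue and Hausdorff measures, and

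$$\nu_f(A)=\int_A|\nabla f|\,dx.$$

The letter $C$ stands for a positive constant which may change from line to line. We use the coarea formula for Lipschitz functions and the Vitali covering lemma as in [7].

## 2. Level Sets and the Smallest Lower Subgradient

Let $f$ be continuous. The set $\partial^<f(x)$ is closed, convex and stable under multiplication by scalars $\ge1$. It contains $0$ exactly when $x$ minimizes $f$. The graph of $\partial^<f$ is closed, so $m_f$ is lower semicontinuous and the element of least norm defines a Borel selection on $\operatorname{dom}(\partial^<f)$. The sets $\{G_f>\Lambda\}$ are open. If $f\in W^{1,1}_{\rm loc}$, approximate differentiability gives

$$|\nabla f|\le G_f\le m_f\quad\text{almost everywhere}.\tag{2}$$

We shall also use the monotonicity of surface area: if $K\subseteq K'$ are compact convex sets, then $\mathcal H^{n-1}(\partial K)\le\mathcal H^{n-1}(\partial K')$. Indeed, the metric projection onto $K$ is nonexpansive and maps $\partial K'$ onto $\partial K$.

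**LEMMA 2.1.** *Let $f\in\mathcal Q$.*

(i) *Every point $x$ lies on the boundary of a closed half-space on which $f\ge f(x)$.*

(ii) *For all but countably many $t$, one has $\partial S_t=\{f=t\}$.*

(iii) *For every Borel set $A$, one has $\nu_f(A)=\int_{\mathbb R}\mathcal H^{n-1}(A\cap\partial S_t)\,dt$.*

(iv) *For every ball $B$ and every Borel function $\chi\ge0$,*

$$\int_B\chi(f)\,d\nu_f\le\mathcal H^{n-1}(\partial B)\int_{f(B)}\chi(t)\,dt.$$

*Proof.* For (i), separate $x$ from the open convex set $\{f<f(x)\}$.

By continuity, $\partial S_t\subseteq\{f=t\}$. If $f(x)=t$ and $x\in\operatorname{int}S_t$, then (i) shows that $f=t$ on a half-ball. This can occur for only countably many $t$, which proves (ii).

For $t>\inf f$ the convex set $S_t$ has interior points, so its perimeter measure is the restriction of $\mathcal H^{n-1}$ to $\partial S_t$. Thus (iii) is the coarea formula for functions of bounded variation [2, Theorem 3.40].

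Finally, $\operatorname{int}B\cap\partial S_t\subseteq\partial(S_t\cap B)$. Hence (iv) follows from (iii) and the monotonicity of surface area. □

The next lemma turns one steep step into a set of large global slope.

**LEMMA 2.2.** *Let $f$ be continuous, $\lambda,r>0$ and $0<\gamma<1$. Suppose that $f\ge f(y)+\lambda r$ on a closed half-space $H$ with $\operatorname{dist}(y,H)<r$. Then*

$$r\le C(n,\gamma)\,\mathcal L^n(\{G_f>\gamma\lambda\})^{1/n}.$$

*Proof.* Take a ball of diameter $(1/\gamma-1)r$ contained in $H$ and containing the point of $H$ nearest to $y$. Each of its points $z$ satisfies $|z-y|<r/\gamma$. Hence $f(z)-f(y)\ge\lambda r>\gamma\lambda|z-y|$. □

In the examples, the direction of a lower subgradient will be identified as follows.

**LEMMA 2.3.** *Suppose that near $x$ the set $\{f<f(x)\}$ coincides with $\{j<j(x)\}$, where $j$ is of class $C^1$ near $x$ and $\nabla j(x)\ne0$. Then every $x^*\in\partial^<f(x)$ is a positive multiple of $\nabla j(x)$.*

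*Proof.* If $\nabla j(x)\cdot d<0$, then $f(x+\varepsilon d)<f(x)$ for small $\varepsilon>0$. So (1) gives $x^*\cdot d<0$. □

## 3. Comparison with the Global Slope

The idea of this section is to move each point with $m_f>\lambda$ to a point of large global slope, by a map which does not shrink area too much. This is possible at points which are not far from the lower sublevel sets. We begin by showing that most points have this property.

Let $f\in\mathcal Q$, let $B$ be a ball of radius $R$, and let $\mu>0$. Put $a=\min_Bf$. For $t\ge a$ define

$$A_t=S_t\cap B,\qquad U_t=\{x\in A_t:\ \mu\operatorname{dist}(x,A_s)\le t-s\ \text{ for all }s\in[a,t]\}.\tag{3}$$

The sets $U_t$ are compact and convex, they increase with $t$, and they contain $A_a\neq\emptyset$.

**LEMMA 3.1.** *The set $N=\{x\in B:x\notin U_{f(x)}\}$ is relatively open in $B$, and*

$$\nu_f(N)\le(2n+1)\,\mu\,\mathcal L^n(B).$$

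*Proof.* For $x\in B$ set

$$\varphi(x)=\sup_{a\le s\le f(x)}\big(s+\mu\operatorname{dist}(x,A_s)\big).$$

Then $f\le\varphi\le f+2R\mu$, $U_t=\{\varphi\le t\}$ and $N=\{\varphi>f\}$. We claim that for $x,x'\in B$,

$$\varphi(x')\le\max\{\varphi(x),f(x')\}+\mu|x-x'|.\tag{4}$$

Indeed, let $a\le s\le f(x')$. The number $s+\mu\operatorname{dist}(x,A_s)$ is at most $\varphi(x)$ if $s\le f(x)$, and equals $s$ otherwise. Since the distance function is nonexpansive, (4) follows.

As $f(x')\le\varphi(x)+|f(x')-f(x)|$, inequality (4) shows that $\varphi$ is continuous. It then shows that $\varphi$ is locally $\mu$-Lipschitz on the open set $W=N\cap\operatorname{int}B$. By the coarea formula,

$$\int_{\mathbb R}\mathcal H^{n-1}(W\cap\{\varphi=t\})\,dt\le\mu\,\mathcal L^n(B).\tag{5}$$

Put $P(t)=\mathcal H^{n-1}(\partial A_t)$ for $t\ge a$, and $P(t)=0$ for $t<a$. This function is nondecreasing and equals $\mathcal H^{n-1}(\partial B)$ for large $t$. Therefore

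$$\int_{\mathbb R}\big(P(t)-P(t-2R\mu)\big)\,dt=2R\mu\,\mathcal H^{n-1}(\partial B)=2n\mu\,\mathcal L^n(B).\tag{6}$$

Now take $t>a$ such that $\partial S_t=\{f=t\}$. We have $W\cap\partial S_t\subseteq\partial A_t\setminus U_t$. Since $U_t\subseteq A_t$, we also have $\partial A_t\cap U_t=\partial A_t\cap\partial U_t$. A point of $\partial U_t\setminus\partial A_t$ is interior to both $B$ and $S_t$, so it satisfies $\varphi=t>f$. Consequently

$$\begin{aligned}\mathcal H^{n-1}(W\cap\partial S_t)&\le P(t)-\mathcal H^{n-1}(\partial U_t)+\mathcal H^{n-1}(\partial U_t\setminus\partial A_t)\\&\le P(t)-P(t-2R\mu)+\mathcal H^{n-1}(W\cap\{\varphi=t\}).\end{aligned}$$

In the last step we used $S_{t-2R\mu}\cap B\subseteq U_t$. Integrating in $t$, we conclude by Lemma 2.1, (5) and (6). □

The following proposition is the main step. Its proof uses a familiar device of Brunn–Minkowski theory [16]: boundary points of two convex bodies with a common normal add up to a boundary point of their sum.

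**PROPOSITION 3.2.** *Suppose that $f\in\mathcal Q$ attains its global minimum at a point of the ball $B$. Let $0<\Lambda<\lambda$ and $0<\kappa<1$. Then*

$$\nu_f(B\cap\{m_f>\lambda\})\le(2n+1)\frac{\kappa\lambda\Lambda}{\lambda-\Lambda}\,\mathcal L^n(B)+\frac{\lambda}{(1-\kappa)\kappa^{n-1}}\,\mathcal L^n(\{G_f>\Lambda\}).\tag{7}$$

*Proof.* Put $E=\{G_f>\Lambda\}$ and $\mu=\kappa\lambda\Lambda/(\lambda-\Lambda)$, so that

$$\frac1\lambda+\frac\kappa\mu=\frac1\Lambda.\tag{8}$$

We use the notation (3) with this value of $\mu$. Note that now $a=\min_{\mathbb R^n}f$.

Let $Y$ be a finite set containing a minimizer of $f$. Denote by $Z_Y$ the open set of points $x$ for which no $x^*$ with $|x^*|\le\lambda$ satisfies (1) for all $y\in Y$. When $Y$ increases to a countable dense set, $Z_Y$ increases to $\{m_f>\lambda\}$, by compactness of $B_\lambda(0)$ and continuity of $f$. In view of Lemma 3.1, it is enough to bound the $\nu_f$-measure of

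$$Z=(Z_Y\cap B)\setminus N$$

by the last term of (7).

For $t>a$ let $Y_t=\{y\in Y:f(y)<t\}$. Define the convex bodies

$$L_t=\operatorname{conv}\bigcup_{y\in Y_t}B_{(t-f(y))/\lambda}(y),\qquad K_t=(1-\kappa)L_t+\kappa U_t.$$

**CLAIM.** *For every $t>a$,*

$$\mathcal H^{n-1}(Z\cap\partial S_t)\le\kappa^{1-n}\,\mathcal H^{n-1}(E\cap\partial K_t).\tag{9}$$

*Proof.* The finitely many radii in the definition of $L_t$ are positive. Hence $K_t$ is the sum of a compact convex set and a ball of positive radius. It has a unique outer unit normal $\theta(z)$ at each $z\in\partial K_t$, and this normal depends continuously on $z$.

Fix an ordering of $Y$. For a unit vector $\theta$, let $y(\theta)$ be the first point of $Y_t$ which maximizes

$$y\mapsto\theta\cdot y+\frac{t-f(y)}\lambda.$$

The Borel sets $D_y=\{z\in\partial K_t:y(\theta(z))=y\}$, $y\in Y_t$, form a partition of $\partial K_t$. Let $\pi_y(z)$ be the metric projection onto $U_t$ of the point $(z-(1-\kappa)y)/\kappa$. Each map $\pi_y$ is $(1/\kappa)$-Lipschitz, so (9) will follow from

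$$Z\cap\partial S_t\subseteq\bigcup_{y\in Y_t}\pi_y(E\cap D_y).\tag{10}$$

Take $x\in Z\cap\partial S_t$. Then $f(x)=t$ and $x\in U_t$. Choose an outer unit normal $\theta$ to $S_t$ at $x$. It is also an outer normal to $U_t$ at $x$. Put

$$y=y(\theta),\qquad s=f(y),\qquad r=\frac{t-s}\lambda,\qquad z=(1-\kappa)(y+r\theta)+\kappa x.$$

The point $y+r\theta$ maximizes the linear form $\theta$ on $L_t$, and $x$ maximizes it on $U_t$. Thus $z\in\partial K_t$, $\theta(z)=\theta$ and $z\in D_y$. Moreover $\pi_y(z)$ is the projection onto $U_t$ of $x+\kappa^{-1}(1-\kappa)r\theta$, which is $x$.

It remains to check that $z\in E$. Since $x\in Z_Y$, the vector $\lambda\theta$ violates (1) at some $\tilde y\in Y$. This means that $\tilde y\in Y_t$ and $\theta\cdot\tilde y+(t-f(\tilde y))/\lambda>\theta\cdot x$. By the choice of $y$ we get $\theta\cdot y+r>\theta\cdot x$. Hence $\theta\cdot z>\theta\cdot x$, and therefore $f(z)>t$.

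On the other hand, $x\in U_t$ and $a\le s<t$. So there is $x'\in A_s$ with $|x-x'|\le(t-s)/\mu$. The point $w=(1-\kappa)y+\kappa x'$ belongs to the convex set $S_s$. By (8),

$$|z-w|\le r+\kappa|x-x'|\le\frac{t-s}\Lambda.$$

Thus $f(z)-f(w)>t-s\ge\Lambda|z-w|$. This proves that $z\in E$, and (10) follows. □

Put $c=(1-\kappa)/\lambda$. For $a<s<t$ we have

$$K_s+B_{c(t-s)}(0)\subseteq K_t.$$

It follows that $k(z)=\inf\{t>a:z\in K_t\}$ is finite and $(1/c)$-Lipschitz on $\mathbb R^n$, and that $\partial K_t\subseteq\{k=t\}$. Using Lemma 2.1(iii), (9) and the coarea formula for $k$, we obtain

$$\nu_f(Z)\le\kappa^{1-n}\int_a^\infty\mathcal H^{n-1}(E\cap\{k=t\})\,dt\le\frac{\kappa^{1-n}}c\,\mathcal L^n(E).$$

This is the required bound. □

We now optimize in $\kappa$ and remove the assumption on the minimum.

**THEOREM 3.3.** *Let $0<\gamma<1$. There is a constant $C=C(n,\gamma)$ such that for every $f\in\mathcal Q$, every ball $B$ of radius $R$ and every $\lambda>0$,*

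$$\nu_f(B\cap\{m_f>\lambda\})\le C\lambda R^{n-1}\,\mathcal L^n(\{G_f>\gamma\lambda\})^{1/n}.\tag{11}$$

*Proof.* Put $\delta=\mathcal L^n(\{G_f>\gamma\lambda\})^{1/n}$, which we may assume finite. Let $a=\min_Bf$ and $b=\max_Bf$.

(a) Suppose that $\delta>R/2$. If $b-a\le2\lambda R$, then $b-a\le4\lambda\delta$. Otherwise apply Lemma 2.2 with $r=(b-a)/\lambda$, taking for $y$ a minimizer of $f$ on $B$ and for $H$ the half-space given by Lemma 2.1(i) at a maximizer. In both cases $b-a\le C\lambda\delta$. Lemma 2.1(iv) then gives $\nu_f(B)\le C\lambda R^{n-1}\delta$.

(b) Suppose that $\delta\le R/2$. The function $h=\max\{f,a\}$ belongs to $\mathcal Q$, coincides with $f$ on $B$, attains its global minimum there, and satisfies $G_h\le G_f$. By Proposition 3.2, for $0<\kappa\le1/2$,

$$\nu_f(B\cap\{m_h>\lambda\})\le C\lambda\,(\kappa R^n+\kappa^{1-n}\delta^n).$$

Take $\kappa=\delta/R$, or let $\kappa\to0$ if $\delta=0$. We get the bound $C\lambda R^{n-1}\delta$.

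It remains to consider the points $x\in B$ with $m_h(x)\le\lambda<m_f(x)$. Let $t=f(x)$ and suppose that $t>a$. Then $0\notin\partial^<h(x)$, so $\lambda\theta\in\partial^<h(x)$ for some unit vector $\theta$. On the half-space $H=\{z:\theta\cdot(z-x)\ge0\}$ we have $h\ge t$, and hence $f\ge t$.

Since $\lambda\theta\notin\partial^<f(x)$, there is a point $y$ with

$$f(y)<\min\{t,\ t+\lambda\theta\cdot(y-x)\}.$$

The value $h(y)$ satisfies the opposite inequality, so $f(y)<a$. Put $r=(t-f(y))/\lambda$. Then $\operatorname{dist}(y,H)=\theta\cdot(x-y)<r$, and Lemma 2.2 yields $t-a<\lambda r\le C\lambda\delta$.

All the remaining points therefore lie in $B\cap\{a\le f\le a+C\lambda\delta\}$. By Lemma 2.1(iv), this set has $\nu_f$-measure at most $C\lambda R^{n-1}\delta$. □

## 4. Lower Subdifferentials with an Integrable Selection

To use Theorem 3.3 we must estimate the size of $\{G_f>\Lambda\}$. The following lemma is the classical potential estimate [9, Lemma 7.16], adapted so that only the large values of the gradient appear.

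**LEMMA 4.1.** *Let $f\in\mathcal Q$, $0<\ell<\Lambda$ and $\rho>0$. If $|z-w|\le\rho$ and $f(z)-f(w)\ge\Lambda\rho$, then*

$$\Lambda\rho\le C(n,\ell/\Lambda)\int_{B_{2\rho}(w)}\frac{(|\nabla f(\xi)|-\ell)^+}{|\xi-w|^{n-1}}\,d\xi.$$

*Proof.* Put $g=(|\nabla f|-\ell)^+$ and $\eta=(1-\ell/\Lambda)/4$. By Lemma 2.1(i), there is a ball $B'$ of radius $\eta\rho$, containing $z$, on which $f\ge f(z)$. It lies in $B_{(1+2\eta)\rho}(w)\subseteq B_{2\rho}(w)$.

For almost every unit vector $e$, the function $\sigma\mapsto f(w+\sigma e)$ is locally absolutely continuous on $(0,\infty)$, with derivative $\nabla f\cdot e$. It is also continuous at $0$. For such $e$, whenever $w+\tau e\in B'$ with $\tau>0$,

$$\Lambda\rho\le f(w+\tau e)-f(w)\le\ell(1+2\eta)\rho+\int_0^{2\rho}g(w+\sigma e)\,d\sigma.$$

Since $\Lambda-\ell(1+2\eta)\ge2\eta\Lambda$, integration over $B'$ in polar coordinates centered at $w$ gives

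$$2\eta\Lambda\rho\,\mathcal L^n(B')\le\frac{(2\rho)^n}n\int_{B_{2\rho}(w)}g(\xi)\,|\xi-w|^{1-n}d\xi.$$

The conclusion follows. □

**THEOREM 4.2.** *Let $n<p<\infty$ and $0<\gamma<1$. There is a constant $C=C(n,p,\gamma)$ such that for every $f\in\mathcal Q$, every ball $B$ of radius $R$ and every $\lambda>0$,*

$$\nu_f(B\cap\{m_f>\lambda\})\le\frac{CR^{n-1}}{\lambda^{(p-n)/n}}\left(\int_{\mathbb R^n}\big((|\nabla f|-\gamma\lambda)^+\big)^p\,dx\right)^{1/n}.\tag{12}$$

*Proof.* Put $g=(|\nabla f|-\gamma\lambda)^+$ and $\Lambda=(1+\gamma)\lambda/2$. We may assume that $g\in L^p(\mathbb R^n)$.

If $G_f(z)>\Lambda$, choose $w$ with $f(z)-f(w)>\Lambda\rho$, where $\rho=|z-w|$. Lemma 4.1 and Hölder's inequality give $\Lambda\rho\le C\rho^{1-n/p}\|g\|_{L^p(B_{2\rho}(w))}$, that is,

$$\lambda^p\rho^n\le C\int_{B_{2\rho}(w)}g^p\,dx.$$

The balls $B_{2\rho}(w)$ so obtained have bounded radii and cover $\{G_f>\Lambda\}$. By the Vitali covering lemma,

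$$\mathcal L^n(\{G_f>\Lambda\})\le C\lambda^{-p}\int_{\mathbb R^n}g^p\,dx.$$

Now apply Theorem 3.3 with $(1+\gamma)/2$ in place of $\gamma$. □

**COROLLARY 4.3.** *Let $n<p<\infty$ and $f\in\mathcal Q$. Assume either that $\nabla f\in L^p(\mathbb R^n)$, or that $f$ is inf-compact and $\nabla f\in L^p_{\rm loc}$. Then for every ball $B$,*

$$\sup_{\lambda>0}\ \lambda^{(p-n)/n}\,\nu_f(B\cap\{m_f>\lambda\})<\infty.$$

*In particular, $\partial^<f$ has a selection, defined $\nu_f$-almost everywhere, which belongs to $L^q_{\rm loc}(\nu_f)$ for all $0<q<(p-n)/n$.*

*Proof.* The first case follows directly from (12). In the second, replace $f$ by $\min\{f,b\}$ with $b>\max_Bf$. This changes neither $\partial^<f$ nor $\nu_f$ on $B$, and the new gradient has compact support. The last assertion holds for the selection of least norm, since $\nu_f(B)<\infty$. □

*Remarks.* (1) If $f$ is quasiconvex and $k$-Lipschitz, then (12) with $\gamma$ close to $1$ gives $m_f\le k$ $\nu_f$-almost everywhere. Thus the estimate contains an almost everywhere form of Plastria's theorem, with the exact constant.

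(2) If $f\in\mathcal Q$ attains its minimum, put

$$f_\lambda(y)=\sup\big\{\min\{f(x),f(x)+x^*\cdot(y-x)\}:\ x\in\mathbb R^n,\ x^*\in\partial^<f(x),\ |x^*|\le\lambda\big\}.$$

This is a $\lambda$-Lipschitz quasiconvex minorant of $f$, equal to $f$ on $\{m_f\le\lambda\}$. Hence (12) also bounds $\nu_f(B\cap\{f_\lambda\ne f\})$. We obtain a Lipschitz truncation in the spirit of [1] which preserves the convexity of sublevel sets.

We now show that Corollary 4.3 is sharp. The examples have cones as sublevel sets. Write $x=(x',v)\in\mathbb R^{n-1}\times\mathbb R$, and let $\beta:\mathbb R\to[0,1]$ be continuous and nondecreasing. Define $F(x)$ as the unique solution $t$ of

$$v=t+(\beta(t)-1)|x'|.\tag{13}$$

The right-hand side is a continuous, strictly increasing function of $t$ with range $\mathbb R$. So $F$ is well defined, and

$$\{F\le t\}=\{j_t\le t\},\qquad\{F<t\}=\{j_t<t\},\qquad\text{where }j_t(x)=v+(1-\beta(t))|x'|.$$

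Each $j_t$ is convex and $\sqrt2$-Lipschitz. If $F(x)=t>s=F(y)$, then $j_t(y)\le j_s(y)=s$, whence $t-s\le j_t(x)-j_t(y)$. Thus $F$ is quasiconvex and $\sqrt2$-Lipschitz.

**LEMMA 4.4.** *Let $\psi:\mathbb R\to\mathbb R$ be strictly increasing and locally absolutely continuous. Choose $c$ so large that*

$$f(x)=\max\{\psi(F(x)),\ |x|-c\}$$

*coincides with $\psi\circ F$ on $B_2(0)$. Then $f$ is an inf-compact member of $\mathcal Q$. Moreover $\nabla(\psi\circ F)=\psi'(F)\nabla F$ almost everywhere, the product being $0$ where $\nabla F=0$. If $0<|x'|<1$ and $t=F(x)\in[0,1]$, then*

$$m_f(x)\ge\limsup_{s\uparrow t}\frac{\psi(t)-\psi(s)}{t-s}.\tag{14}$$

*Proof.* Approximate $\psi$ in $W^{1,1}_{\rm loc}(\mathbb R)$ by $C^1$ functions $\psi_i$. Then $\psi_i\circ F\to\psi\circ F$ locally uniformly. By Lemma 2.1(iv) applied to $F$, the gradients converge to $\psi'(F)\nabla F$ in $L^1_{\rm loc}$. The first assertions follow.

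Let $x$ be as in the statement. Then $|x|<2$. By Lemma 2.3, any $x^*\in\partial^<f(x)$ has the form $\alpha\nabla j_t(x)$ with $\alpha>0$. Since $|\nabla j_t(x)|\ge1$, we have $\alpha\le|x^*|$.

For $s<t$ close to $t$, the vertex $y_s=(0,s)$ satisfies $f(y_s)=\psi(s)$ and $\nabla j_t(x)\cdot(x-y_s)=t-s$. Hence (1) gives $\psi(t)-\psi(s)\le\alpha(t-s)$, which proves (14). □

**EXAMPLE 4.5.** *For $n<p<\infty$ there is an inf-compact $f\in\mathcal Q\cap W^{1,p}_{\rm loc}$ such that $\int_{B_2(0)}m_f^q\,d\nu_f=\infty$ for every $q>(p-n)/n$.*

For $k\ge1$ put

$$I_k=(2^{-k},2^{1-k}),\qquad b_k=\frac{2^k}{k(k+1)},\qquad\lambda_k=\Big(\frac{2^k}{k^2}\Big)^{n/p}.$$

Let $\beta$ vanish on $(-\infty,0]$, have slope $b_k$ on $I_k$, and equal $1$ on $[1,\infty)$. Let $\psi$ have slope $\lambda_k$ on $I_k$ and slope $1$ outside $[0,1]$. This is possible because $\sum 2^{-k}b_k=1$ and $\sum2^{-k}\lambda_k<\infty$. Let $f$ be given by Lemma 4.4.

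On $F^{-1}(I_k)$, away from the axis $x'=0$, equation (13) gives

$$\nabla F=\frac{\nabla j_t}{1+b_k|x'|},\qquad dx=(1+b_k|x'|)\,dx'\,dt.$$

Since $p>n$,

$$\int_{F^{-1}(I_k)}|\nabla(\psi\circ F)|^p\,dx\le C\lambda_k^p2^{-k}\int_{\mathbb R^{n-1}}(1+b_k|x'|)^{1-p}dx'=C\lambda_k^p2^{-k}b_k^{1-n}\le Ck^{-2}.$$

Outside these sets the gradient is essentially bounded, so $f\in W^{1,p}_{\rm loc}$.

On $Z_k=F^{-1}(I_k)\cap\{0<|x'|<1\}$ we have $m_f\ge\lambda_k$ by (14), while $\nu_f(Z_k)\ge C^{-1}\lambda_k2^{-k}$. The series $\sum\lambda_k^{q+1}2^{-k}$ diverges when $q+1>p/n$. This proves the assertion.

The next example shows that $\nu_f$ cannot be replaced by Lebesgue measure, however good the integrability of the gradient. By a *Young function* we mean a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$.

**EXAMPLE 4.6.** *For every Young function $\Phi$ there is an inf-compact $f\in\mathcal Q$ such that $\Phi(|\nabla f|)\in L^1_{\rm loc}$ and $\partial^<f$ is empty on a set of positive Lebesgue measure.*

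Let $\Gamma\subset[0,1]$ be the ternary Cantor set, and let $\beta$ be the Cantor function, extended by $0$ and $1$. Choose decreasing open sets $O_k\supseteq\Gamma$, $k\ge1$, of measure at most $2^{-k}/(1+\Phi(2k+2))$. Put

$$\psi(t)=\int_0^t\Big(1+\sum_{k\ge1}\mathbf 1_{O_k}(s)\Big)ds.$$

Both $\psi'$ and $\Phi(2\psi')$ are locally integrable, and $\psi$ has derivative $+\infty$ at every point of $\Gamma$. Let $f$ be given by Lemma 4.4. As $|\nabla F|\le2$, convexity of $\Phi$ yields

$$\Phi(|\nabla(\psi\circ F)|)\le\tfrac12\,\Phi(2\psi'(F))\,|\nabla F|.$$

The right-hand side is locally integrable by Lemma 2.1(iv). Hence so is $\Phi(|\nabla f|)$.

By (14), $\partial^<f$ is empty on $F^{-1}(\Gamma)\cap\{0<|x'|<1\}$. For fixed $x'$, the map $t\mapsto v$ in (13) sends $[0,1]$ onto an interval of length $1+|x'|$. It preserves the lengths of the gaps of $\Gamma$, whose sum is $1$. So the section of $F^{-1}(\Gamma)$ above $x'$ has measure $|x'|$, and Fubini's theorem completes the argument.

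With $\Phi(\tau)=e^\tau-1$, the function obtained belongs to $W^{1,p}_{\rm loc}$ for every finite $p$.

## 5. The Exact Condition for a Dense Domain

The proof of Theorem 4.2 does not reach $p=n$, since the value of $f$ at a single point is no longer controlled by Hölder's inequality. For inf-compact functions, convexity of the sublevel sets allows us to replace that point by a ball.

**PROPOSITION 5.1.** *Let $f\in\mathcal Q$ be inf-compact. Suppose that for every ball $B$,*

$$\liminf_{\ell\to\infty}\ \ell^{\,n-1}\int_B(|\nabla f|-\ell)^+dx=0.\tag{15}$$

*Then $\partial^<f(x)\ne\emptyset$ for almost every $x$ with $\nabla f(x)\ne0$.*

*Proof.* Fix $a,b$ with $\min f<a<b$, and put $h=\min\{\max\{f,a\},b\}\in\mathcal Q$. There are concentric balls $B_\varepsilon(c)\subseteq B=B_R(c)$ such that $h=a$ on the first and $h=b$ outside the second. Set

$$e(\ell)=\int_B(|\nabla f|-\ell)^+dx.$$

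In this proof the constants may depend on $n$, $\varepsilon$ and $R$.

**CLAIM.** *If $\Lambda\ge(b-a)/R$, then $\mathcal L^n(\{G_h>\Lambda\})\le C\Lambda^{-1}e(\Lambda/4)$.*

*Proof.* Suppose that $h(z)-h(w)>\Lambda\rho$, where $\rho=|z-w|$. Then $w\in B$ and $\rho<R$. With $\sigma=\rho/(2R)$, consider the ball

$$B'=(1-\sigma)w+\sigma B_\varepsilon(c).$$

It has radius $\sigma\varepsilon$ and lies in $B_\rho(w)$. By quasiconvexity, $h\le h(w)$ on $B'$.

Put $g=(|\nabla h|-\Lambda/4)^+$. For each $w'\in B'$, apply Lemma 4.1 to $h$ and the points $z,w'$, with $2\rho$, $\Lambda/2$, $\Lambda/4$ in place of $\rho$, $\Lambda$, $\ell$. This gives

$$\Lambda\rho\le C\int_{B_{5\rho}(w)}g(\xi)\,|\xi-w'|^{1-n}d\xi.$$

For any $\xi$, the mean of $|\xi-w'|^{1-n}$ over $w'\in B'$ is at most $n(\sigma\varepsilon)^{1-n}$. Averaging in $w'$, we obtain

$$\Lambda\rho^n\le C\int_{B_{5\rho}(w)}g\,dx.$$

Since $\int_{\mathbb R^n}g\,dx\le e(\Lambda/4)$, the Vitali covering lemma proves the claim. □

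Apply Theorem 3.3 to $h$ with $\gamma=1/2$ and $\lambda=8\ell$. For large $\ell$ we get

$$\nu_h(B\cap\{m_h=\infty\})\le C\big(\ell^{\,n-1}e(\ell)\big)^{1/n}.$$

By (15) the left-hand side is zero.

On the open set $\{a<f<b\}\subseteq B$ the measures $\nu_h$ and $\nu_f$ agree. Let $x$ belong to this set, let $x^*\in\partial^<h(x)$, and put $M=(f(x)-\min f)/(f(x)-a)\ge1$. Whenever $f(y)<f(x)$,

$$x^*\cdot(x-y)\ge f(x)-\max\{f(y),a\}\ge\frac{f(x)-f(y)}M.$$

Thus $Mx^*\in\partial^<f(x)$. Letting $a\downarrow\min f$ and $b\uparrow\infty$ along sequences, and recalling that $0$ is a lower subgradient at every minimizer, we conclude that $\nu_f(\{m_f=\infty\})=0$. □

One cannot replace the zero in (15) by a finite number, as the following example shows. In the plane it is a variant of a classical quasiconvex function with straight, nonparallel level lines, commonly attributed to Fenchel [8].

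**EXAMPLE 5.2.** *There is an inf-compact $f\in\mathcal Q$ such that $\partial^<f$ is empty on a nonempty open set, although for every ball $B$,*

$$\mathcal L^n(B\cap\{|\nabla f|>\tau\})\le C_B\,\tau^{-n}\qquad(\tau\ge1).\tag{16}$$

Write $x=(u,\zeta,v)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, with $|\zeta|=0$ when $n=2$. Put

$$\rho(x)=\sqrt{(u^2+2v)^+},\qquad f_0(x)=\max\{|\zeta|,\rho(x)\}-u,\qquad f(x)=\max\{f_0(x),|x|-2\}.$$

The sets

$$\{f_0\le t\}=\{|\zeta|\le t+u,\ \ v\le tu+t^2/2\}$$

are convex. Hence $f$ is continuous, quasiconvex and inf-compact.

The change of variables $(u,\zeta,v)\mapsto(u,\zeta,\omega)$, with $\omega=u^2+2v$, is a diffeomorphism of $\mathbb R^n$. In these variables $f_0=\max\{|\zeta|,\sqrt{\omega^+}\}-u$, which belongs to $W^{1,1}_{\rm loc}$. Its gradient is bounded outside $\{|\zeta|^2<\omega\}$, and is at most $C(1+\omega^{-1/2})$ inside. For bounded $u$, the set $\{|\zeta|^2<\omega<\tau^{-2}\}$ has measure at most $C\tau^{-n}$. This proves (16).

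Now let $x$ be close to $(1,0,0)$ and put $t=f(x)$, which is close to $0$. Near $x$ we have $f=\rho-u$. Therefore $v=tu+t^2/2$ and $\nabla f(x)=(-t,0,1)/\rho(x)$. By Lemma 2.3, a lower subgradient at $x$ would have the form $x^*=\alpha(-t,0,1)$ with $\alpha>0$.

For $s$ close to $0$, the point $y_s=(-s,0,-s^2/2)$ satisfies $f(y_s)=s$. For $s<t$, inequality (1) would give

$$t-s\le x^*\cdot(x-y_s)=\frac\alpha2(t-s)^2.$$

This is impossible as $s\uparrow t$. Hence $\partial^<f$ is empty on a neighborhood of $(1,0,0)$.

We can now give the complete answer to the density question. The integral condition below is familiar from the continuity theory of monotone Sobolev functions [11].

**THEOREM 5.3.** *Let $\Phi$ be a Young function, and let $\mathcal Q_\Phi$ be the class of inf-compact $f\in\mathcal Q$ with $\Phi(|\nabla f|)\in L^1_{\rm loc}$. The following assertions are equivalent:*

(i) $\displaystyle\int_1^\infty\frac{\Phi(\tau)}{\tau^{n+1}}\,d\tau=\infty$.

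(ii) *Every $f\in\mathcal Q_\Phi$ is lower subdifferentiable at almost every point where $\nabla f\ne0$.*

(iii) *For every $f\in\mathcal Q_\Phi$, the set $\operatorname{dom}(\partial^<f)$ is dense in $\mathbb R^n$.*

*In particular, for $\Phi(\tau)=\tau^p$ with $1\le p<\infty$, they hold if and only if $p\ge n$.*

*Proof.* (i) ⇒ (ii). Write

$$\Phi(\tau)=\int_{[0,\infty)}(\tau-\ell)^+\,d\sigma(\ell),$$

where $\sigma$ is a locally finite positive measure. Let $f\in\mathcal Q_\Phi$ and suppose that (15) fails for some ball $B$. By Tonelli's theorem,

$$\int_{[0,\infty)}\int_B(|\nabla f|-\ell)^+dx\,d\sigma(\ell)=\int_B\Phi(|\nabla f|)\,dx<\infty.$$

The inner integral is at least a positive multiple of $\ell^{1-n}$ for large $\ell$. Hence $\int\min\{1,\ell^{1-n}\}\,d\sigma<\infty$. But

$$\int_1^\infty(\tau-\ell)^+\tau^{-n-1}d\tau\le\min\{1,\ell^{1-n}\},$$

so integration with respect to $\sigma$ contradicts (i). Thus (15) holds, and Proposition 5.1 applies.

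(ii) ⇒ (iii). Let $f\in\mathcal Q_\Phi$ and consider a ball $B_r(x)$. If it has positive $\nu_f$-measure, it meets $\operatorname{dom}(\partial^<f)$ by (ii). Otherwise $f$ is constant on it. If $x$ is a minimizer, then $0\in\partial^<f(x)$. If not, we separate the ball from the convex set $\{f<f(x)\}$ and find a unit vector $\theta$ such that $\theta\cdot(x-y)\ge r$ whenever $f(y)<f(x)$. Then

$$\frac{f(x)-\min f}{r}\,\theta\in\partial^<f(x).$$

(iii) ⇒ (i). Suppose that the integral in (i) converges. Since $\Phi$ is nondecreasing, $\sum_{k\ge0}\Phi(2^{k+1})2^{-kn}<\infty$. By (16), the function of Example 5.2 belongs to $\mathcal Q_\Phi$, so (iii) fails. □

We end with two counterparts of Theorem 4.2 of [4]. In the first, no condition on selections is needed. In the second, boundedness is replaced by integrability to every power.

**COROLLARY 5.4.** *Let $f\in W^{1,1}_{\rm loc}(\mathbb R^n)$ be continuous and inf-compact.*

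(a) *If $\nabla f\in L^n_{\rm loc}$, then $f$ is quasiconvex if and only if $\operatorname{dom}(\partial^<f)$ is dense.*

(b) *The following statements are equivalent:*

&nbsp;&nbsp;&nbsp;(i) *$f$ is quasiconvex and $\nabla f\in L^p_{\rm loc}$ for every finite $p$.*

&nbsp;&nbsp;&nbsp;(ii) *$\operatorname{dom}(\partial^<f)$ is dense, and $\partial^<f$ has a selection, defined $\nu_f$-almost everywhere, which belongs to $L^q_{\rm loc}(\nu_f)$ for every finite $q$.*

*Proof.* A continuous function with $\operatorname{dom}(\partial^<f)$ dense is quasiconvex. This is known (see [14, Proposition 3.1], as used in [4]), and we recall the argument. Suppose that $z\in[x,y]$ and $f(z)>\max\{f(x),f(y)\}$. After a small translation of the three points, there is $z^*\in\partial^<f(z)$. By (1), both $z^*\cdot(z-x)$ and $z^*\cdot(z-y)$ are positive, which is impossible.

Together with Theorem 5.3 this proves (a). In (b), the implication (i) ⇒ (ii) follows from (a) and Corollary 4.3. Conversely, if (ii) holds then $f$ is quasiconvex, and (2) gives

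$$\int_B|\nabla f|^{q+1}dx\le\int_Bm_f^q\,d\nu_f<\infty$$

for every ball $B$ and every finite $q>0$. □

**QUESTION.** Under the assumptions of Corollary 4.3, $m_f$ belongs to $L^q_{\rm loc}(\nu_f)$ for $q<(p-n)/n$, and by Example 4.5 this may fail for $q>(p-n)/n$. At $q=(p-n)/n$ we have proved only the weak-type bound. Does $m_f$ belong to $L^{(p-n)/n}_{\rm loc}(\nu_f)$?
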